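# Linear Predictor-Based Output Feedback for Unknown Globally Lipschitz Strict-Feedback Systems with Long Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictor feedback for a nonlinear plant is ordinarily nonlinear and contains a model of the plant. We show that neither feature is needed for the globally Lipschitz strict-feedback systems studied by Karafyllis and Krstic. Given the order, a Lipschitz bound, and the values of arbitrarily long constant input and output delays, we construct one linear, time-periodic, sampled-data output feedback that globally exponentially stabilizes every time-invariant plant in the class, provided that sampling and holding are fast enough. The closed loop is input-to-state stable with respect to plant disturbances and measurement errors. The controller dithers the plant so that its averaged dynamics become analytic, rehearses the future input on compressed time scales, and extrapolates the responses linearly. Two scalar examples show that, for long delays, the linear controller cannot in general be time-invariant and the nonlinearity cannot be allowed to vary arbitrarily in time. The main result is an existence theorem, and its gains are very large.

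## 1. Introduction

<u>Summary of Results.</u> Karafyllis and Krstic [1,2] stabilize globally Lipschitz strict-feedback systems with arbitrarily long delays by combining a high-gain observer, an approximate predictor and a delay-free feedback. The last of these is linear, whereas the first two contain copies of the plant's nonlinearities. Section 5 of [1], referring to [3], describes a nonlinear predictor as necessary for a scalar example. This suggests a question: *does a long delay force the controller to be nonlinear?*

We prove that it does not. For known constant delays and sufficiently fast sampling, a linear controller with periodic gains gives global exponential stability and input-to-state stability, as in Theorem 3.2 of [1]. Moreover, the same controller works for all time-invariant plants in the class with a given order and Lipschitz bound. No differentiability or parametrization of the nonlinearities is assumed.

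<u>Problem Statement and Literature.</u> The plants are

$$\begin{aligned}\dot x_i(t)&=f_i(x_1(t),\dots,x_i(t))+x_{i+1}(t)+d_i(t),\quad i=1,\dots,n-1,\\ \dot x_n(t)&=f_n(x(t))+u(t-\tau)+d_n(t),\end{aligned}\tag{1.1}$$

where $\tau\ge0$ and $d$ is a disturbance. We write $f\in\mathcal F_L$ if each $f_i:\mathbb R^i\to\mathbb R$ is globally Lipschitz with constant $L$ and $f_i(0)=0$. The measurement is

$$y(t)=x_1(t_k-r)+\xi(t_k),\qquad t\in[t_k,t_{k+1}),\tag{1.2}$$

where $r\geq 0$, $\xi$ is a measurement error, and $0=t_0<t_1<\dots\to\infty$ are the sampling times. We look for a controller of the form

$$u(t)=\sum_{j=0}^{i-1}K_{ij}\,y((kN+j)T),\qquad t\in[(kN+i)T,(kN+i+1)T),\tag{1.3}$$

for integers $k\ge0$ and $0\le i<N$. It is specified by a holding period $T$ and one strictly lower triangular matrix $K$.

Nonlinear designs for long delays use exact predictors [4], successive approximations [1–3], sequential predictors [5,6], or neural approximations of the predictor map [7]. Each of them evaluates the plant's vector field or an approximation of its flow. Without delay, linear output feedback that uses only a growth bound is available through the domination designs of Qian and Lin [8] and Qian and Du [9]. Domination arguments apply equally to time-varying nonlinearities, so Proposition 3.2 below shows that they cannot reach long delays.

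For *linear* plants, the advantages of periodic control go back at least to Khargonekar, Poolla and Tannenbaum [10]. The closest precedents for our approach are Miller's linear periodic controllers, which alternate probing and control [11], and the arbitrarily large delay margin obtained by Miller and Davison [12]. We borrow this alternation. We also use the smoothing of nonlinearities by dither (Zames and Shneydor [13]), the generation of new control directions by large inputs (Jurdjevic and Kupka [14]), and the usual high-gain scaling [15]. We know of no published linear controller, even one designed with knowledge of $f$, that covers the plants (1.1) for all delays.

<u>The Solution Provided in the Paper.</u> A linear controller can only form linear combinations of samples. The samples, however, are nonlinear functions of the state, computed by the plant itself. Our scheme makes the plant compute its own prediction. It has three components.

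*1st Component:* A linear, nearly dead-beat output feedback for the delay-free plant.

*2nd Component:* A linear predictor. Gaussian dither makes the averaged vector field analytic. The response to an input compressed in time by a factor $\lambda$ is then analytic in $\lambda$, so experiments with very small $\lambda$ can be extrapolated to $\lambda=1$.

*3rd Component:* A calibration of the dither. Dithering all $n$ coordinates through one input requires large pulses, whose effects depend on the unknown $f$. These effects are measured and corrected by linear operations.

*Notation.* The Euclidean norm is $|\cdot|$, and a prime denotes transposition. Step functions have finitely many steps. We set $b=(0,\dots,0,1)'$, $Ax=(x_2,\dots,x_n,0)'$, and

$$F(x)=Ax+f(x),\qquad \Lambda=1+\sqrt n\,L,\qquad D=r+\tau,\qquad \ell=D+2 .$$

Thus $F$ is $\Lambda$-Lipschitz. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on design parameters already fixed. They are uniform in $f\in\mathcal F_L$ and in all data that range over stated bounded sets.

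Most of the construction concerns the system

$$\dot x=F(x)+bu,\tag{1.4}$$

for which Gronwall's lemma gives the following.

**FACT:** *Solutions $x,z$ of (1.4) with inputs $u,v$ satisfy*

$$|x(t)-z(t)|\le e^{\Lambda t}\Big(|x(0)-z(0)|+\int_0^t|u-v|\Big).$$

*If $u=v$, then, however large the input is,*

$$|x(t)-z(t)-(x(0)-z(0))|\le(e^{\Lambda t}-1)|x(0)-z(0)|.\tag{1.5}$$

## 2. Linear Feedback for Globally Lipschitz Systems

We account for the delays by restricting when a sample of (1.4) may be used. A *round* is a time interval of length $\ell$, and its first unit of time is its *window*. The input vanishes outside windows, and $x_1$ is sampled at finitely many instants of each window.

A *procedure* is a finite sequence of rounds, which may be handed some numbers at its start. A *reading* is a linear combination of these numbers and of samples. In each window the input has the form

$$u(t)=\sum_m\varphi_m\pi_m(t),\tag{2.1}$$

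where the sum is finite, the $\pi_m$ are step functions, and the readings $\varphi_m$ involve samples from *earlier* rounds only. All instants, step functions and coefficients are fixed in advance, independently of $f$ and of the state. Procedures can be concatenated, with readings of one handed to the next. At least $D+1$ time units pass between taking a sample and using it.

**1st Component (Delay-Free Feedback):** The feedback below needs only $n$ stages, whatever contraction is required. This will let us fix the prediction horizon before choosing the accuracy.

**Proposition 2.1:** *(a) There exist $s_1,\dots,s_n\in[0,1]$ and $c,\kappa>0$ such that, for all $f\in\mathcal F_L$, the solutions of (1.4) with $u=0$ satisfy*

$$\kappa|x(0)|\le c\max_p|x_1(s_p)|\le|x(0)|.$$

*(b) For every $\varepsilon>0$ there exist instants $s_{kp}\in[0,1]$ and step functions $\pi_{kp}$ on $[0,1]$, $k,p=1,\dots,n$, such that the feedback $u=\sum_{k,p}x_1(s_{kp})\pi_{kp}$ gives $|x(1)|\le\varepsilon|x(0)|$ for all $f\in\mathcal F_L$. Moreover, $\pi_{mq}$ vanishes on $[0,s_{kp}]$ whenever $m\ge k$.*

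**2nd Component (Linear Predictor):** The predictor needs to translate the state quickly. A *pulse* is an input of the form (2.1) on an interval $[0,h]$ of fixed length. For a given $f$ and given values of the readings, a pulse is a *$\delta$-jump by $w\in\mathbb R^n$* if $h\le\delta$ and it steers (1.4) from $0$ to within $\delta$ of $w$. By (1.5), from any initial state $\zeta$ it gives

$$|x(h)-\zeta-w|\le\delta+(e^{\Lambda\delta}-1)|\zeta|.\tag{2.2}$$

An *ideal jump* is an instantaneous translation of the state. Repeated use of (2.2) and the Fact yields the following replacement rule.

**(R)** Consider a fixed finite sequence of ideal jumps by bounded vectors and of intervals of motion with bounded inputs, starting in a bounded set. Replace the ideal jumps by $\delta$-jumps, with $\delta\le1$. Then the total duration, and the state at the end of each item of the sequence, change by $O(\delta)$.

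Since pulse lengths are fixed in advance, the sampling instants remain fixed in advance after this replacement.

A *$j$-direction with lead $a$* is a vector $w$ with

$$w_1=\dots=w_{j-1}=0,\qquad w_j=a,\qquad |w|\le\Lambda^{n-j}|a|.$$

A *frame* is a family $(w^{pj})_{p,j=1}^n$ in which $w^{pj}$ is a $j$-direction with lead $a_p$, and $\kappa\le\max_p|a_p|\le1$.

For a finite set $S\subset\mathbb R$, an *$(S,\delta)$-kit for $w$* is a family of pulses consisting of a $\delta$-jump by $sw$ for each $s\in S$. A kit for a frame consists of a kit for each of its vectors. The predictor will work with a kit for any frame, without knowing the frame.

**3rd Component (Calibration):** Suppose that jumps by $\pm Vv$ are possible, where $v$ is a $(j+1)$-direction and $V$ is large. Jump by $Vv$, wait for time $s/V$, and jump back. The net displacement is close to $sw$, where

$$w=F(Vv)/V\tag{2.3}$$

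is a $j$-direction. This works only for $s\ge0$. The opposite jump has to be found by experiment, and the experiments disturb the state. We therefore calibrate twice. A coarse calibration lets the controller keep the state bounded during the fine calibration that follows.

The main result is as follows.

**Theorem 2.2:** *Let $n\ge1$ and $L,r,\tau\ge0$. There exist $T^*,M,\sigma>0$ such that for every $T\in(0,T^*]$ there are an integer $N$ and a matrix $K$ with the following property. For every $f\in\mathcal F_L$, every sampling schedule with $t_{k+1}-t_k\le T$, all bounded measurable initial data and all locally bounded measurable $d,\xi$, the solution of (1.1), (1.2), (1.3) satisfies, for all $t\ge0$,*

$$|x(t)|+|u(t)|\le Me^{-\sigma t}\Big(|x(0)|+\sup_{-\tau\le s<0}|u(s)|\Big)+M\sup_{0\le s\le t}e^{-\sigma(t-s)}\big(|d(s)|+|\xi(s)|\big).\tag{2.4}$$

The first supremum is zero if $\tau=0$. The proof uses three lemmas, in which all design choices are independent of $f\in\mathcal F_L$. The lemmas and Proposition 2.1 are proved in the Appendix.

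**Lemma 2.3 (Linear Prediction over an Arbitrary Horizon):** *Let $R,H,\varepsilon>0$, instants $H_1,\dots,H_n\in[0,H]$ and step functions $\pi_1,\dots,\pi_m$ on $[0,H]$ be given. There exist a finite set $S$, a number $\delta>0$ and a one-round procedure with the following property. Suppose that it starts from a state $\zeta$ with $|\zeta|\le R$, and is handed $\alpha\in\mathbb R^m$ with $|\alpha|\le R$ and an $(S,\delta)$-kit for some frame. Then:*

*(i) its final state is within $\varepsilon$ of the state that zero input would have produced;*

*(ii) it produces a vector of readings within $\varepsilon$ of $(z_1(H_1),\dots,z_1(H_n))$, where $z$ solves (1.4) with $z(0)=\zeta$ and input $v=\sum_i\alpha_i\pi_i$.*

**Lemma 2.4 (An Accurate Kit Resets the State):** *For all $R,\varepsilon>0$ there exist a finite set $S$, a number $\delta>0$ and a procedure of $n+1$ rounds which, when handed an $(S,\delta)$-kit for any frame, takes every state with $|x|\le R$ to a state with $|x|\le\varepsilon$.*

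**Lemma 2.5 (Calibration with or without Resets):** *There exist $\theta\in(0,1]$ and $R_0>0$, depending only on $n,L,D$, for which the following holds in each of two regimes:*

*(A) $\mathcal G=(0,\infty)$;*

*(B) $\mathcal G=\{1\}$, and a procedure taking every state with $|x|\le R_0$ to a state with $|x|\le\theta$ is available as a subroutine.*

*Let $j\in\{1,\dots,n\}$, $\bar a,\delta>0$, a finite set $S\subset\mathbb R$ and $g_1\in\mathcal G$ be given. Then there exist $g_0\in\mathcal G$ and a procedure which, when started with $|x|\le\theta g_0$ and handed a number $a$ with $|a|\le\bar a$, ends with $|x|\le\theta g_1$ and produces an $(S,\delta)$-kit for some $j$-direction with lead $a$.*

We call $g_0$ and $g_1$ the initial and final *levels*. Several applications of Lemma 2.5 can be concatenated by choosing their levels from the last to the first.

**Proof of Theorem 2.2:** *Step 1: A contracting procedure.* We construct a procedure, of some length $P$, which is handed nothing and satisfies

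$$|x(P)|\le\tfrac14|x(0)|\qquad\text{for all }f\in\mathcal F_L,\ x(0)\in\mathbb R^n.\tag{2.5}$$

A procedure is linear. Hence, if $x$ is a closed-loop solution for $f$ and $\mu>0$, then $\mu x$ is a closed-loop solution for $\mu f(\cdot/\mu)$, which also belongs to $\mathcal F_L$. It therefore suffices to prove (2.5), for all $f\in\mathcal F_L$, on one sphere $|x(0)|=\omega$ of our choice.

Let $(S_1,\delta_1)$ be given by Lemma 2.4 for $(R,\varepsilon)=(R_0,\theta)$. Concatenate $n^2$ applications of Lemma 2.5 in regime (A), one for each pair $(p,j)$, with $\bar a=1$ and last level $1$. Call this the *coarse calibration*. Let $g$ be its initial level, and set $\omega=\theta ge^{-\Lambda\ell}$. Let $(S_2,\delta_2)$ be given by Lemma 2.4 for $(R,\varepsilon)=(\theta,\omega/4)$.

The procedure has four parts, whose effects for $|x(0)|=\omega$ are as follows.

1. Apply zero input for one round and read $a_p=c\,x_1(s_p)/\omega$. By Proposition 2.1(a), $\kappa\le\max_p|a_p|\le1$. The round ends with $|x|\le\theta g$.
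2. Run the coarse calibration with leads $a_p$. It produces an $(S_1,\delta_1)$-kit for a frame and ends with $|x|\le\theta$. Since (1.4) is time-invariant, this kit remains valid at all later times. Lemma 2.4 thus supplies the subroutine required in regime (B).
3. Apply Lemma 2.5 in regime (B) $n^2$ times, with the same leads. This produces an $(S_2,\delta_2)$-kit for a possibly different frame and ends with $|x|\le\theta$.
4. Run the procedure of Lemma 2.4 with the new kit. It ends with $|x|\le\omega/4$.

This proves (2.5).

*Step 2: Sampled-data implementation.* Collect terms to write the whole procedure as $u(t)=\sum_m x_1(\vartheta_m)\pi_m(t)$. Each step function $\pi_m$ vanishes for $t<\vartheta_m+D+1$ and for $t\ge P$. For $T\le1/2$ define

$$N=\lceil P/T\rceil,\qquad j_m=\lceil(\vartheta_m+D)/T\rceil+1,\qquad K_{ij}=\sum_{m:\,j_m=j}\pi_m(iT).$$

Since $j_mT<\vartheta_m+D+1$, the matrix $K$ is strictly lower triangular.

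Let $x$ solve (1.1), (1.2), (1.3), and put $\tilde x(t)=x(t+\tau)$. Then $\dot{\tilde x}=F(\tilde x)+bu(t)+d(t+\tau)$. If $t_k$ is the last sampling time not exceeding $j_mT$, then

$$y(j_mT)=\tilde x_1(t_k-D)+\xi(t_k),\qquad t_k-D\in[\vartheta_m,\vartheta_m+2T].$$

Let $(x^*,u^*)$ be the motion of Step 1 from $\tilde x(0)$, continued with zero input. On $[0,P+1]$ the quantities $|x^*|$, $|\dot x^*|$ and $|u^*|$ are at most $C|\tilde x(0)|$. Define

$$e(t)=\max_{0\le s\le t}|\tilde x(s)-x^*(s)|,\qquad \eta_k=\sup_{[kNT,\,(k+1)NT+\tau]}(|d|+|\xi|).$$

For $0\le t<NT$, with $C$ independent of $T$,

$$|u(t)-u^*(t)|\le C\big(e(t)+T|\tilde x(0)|+\eta_0\big)+C|\tilde x(0)|\sum_m\big|\pi_m(T\lfloor t/T\rfloor)-\pi_m(t)\big|.$$

The last sum has integral $O(T)$. Gronwall's lemma therefore gives $e(NT)\le C(T|\tilde x(0)|+\eta_0)$. By (2.5), we also have $|x^*(NT)|\le\frac14e^{\Lambda T}|\tilde x(0)|$.

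*Step 3: The stability estimate.* The same argument applies to every period. For sufficiently small $T^*$, all $T\le T^*$ and all $k\ge0$, it gives

$$|\tilde x((k+1)NT)|\le\tfrac12|\tilde x(kNT)|+C\eta_k,$$

$$|\tilde x(t)|+|u(t)|\le C\big(|\tilde x(kNT)|+\eta_k\big),\qquad t\in[kNT,(k+1)NT).$$

On $[0,\tau]$, Gronwall's lemma bounds $x$ linearly in terms of $|x(0)|$, the initial input and $d$. By causality, $x(t)$ and $u(t)$ are unchanged if $d$ and $\xi$ are set to zero after time $t$. Iterating the above inequalities then gives (2.4) for any $\sigma>0$ with $e^{\sigma(P+1)}<2$. ◁

**Remark 2.6:**

(a) In [1] the disturbances enter as $g_i(x,u)d_i$, with $g_i$ bounded. This case is covered by regarding $g_id_i$ as the disturbance in (2.4).

(b) The construction uses very short pulses and analytic continuation from measured data. The resulting $N$, $K$, $M$ and $1/T^*$ are very large, and we do not estimate them. The controller is not proposed as a practical substitute for that of [1].

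## 3. Limits of the Result

Theorem 2.2 combines a time-varying controller with a time-invariant plant. Both features matter, already for $n=1$ and continuous measurement $y(t)=x(t-r)$. In this section $d=0$ and all signals vanish for $t<0$.

The first result uses conformal mapping as in Tannenbaum's treatment of gain margins [16].

**Proposition 3.1:** *Let $f(x)=x\sin(\ln\ln(e+x^2))$, which belongs to $\mathcal F_3$, and let $D>2\sqrt3$. Let $u=\mu*y$, where $\mu$ is a real measure on $[0,\infty)$ with $\int e^{-\beta s}d|\mu|(s)<\infty$ for some $\beta$. Then there are no $M,\sigma>0$ such that all closed-loop solutions satisfy $|x(t)|\le Me^{-\sigma t}|x(0)|$.*

**Proof:** Suppose that such $M,\sigma$ exist. The closed loop is $\dot x=f(x)+\nu*x$, where $\nu$ is $\mu$ shifted by $D$.

Given $a\in[-1,1]$, choose $\rho_k\to\infty$ with $\sin(\ln\ln\rho_k^2)=a$. Then $f(\rho_kx)/\rho_k\to ax$ locally uniformly. Divide the solution with $x(0)=\rho_k$ by $\rho_k$ and pass to the limit. It follows that the solution $x_a$ of $\dot x=ax+\nu*x$, $x(0)=1$, decays exponentially. Its Laplace transform $X_a$ is therefore holomorphic for $\operatorname{Re}s>0$.

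For large $\operatorname{Re}s$ we have $1/X_a=1/X_0-a$. Hence $X_a(1-aX_0)=X_0$ in the whole right half-plane, and $X_0$ takes no value in $(-\infty,-1]\cup[1,\infty)$ there. Off these two rays the function

$$\psi(w)=\frac{w}{1+\sqrt{1-w^2}}$$

is holomorphic and satisfies $|\psi|<1$. Its Taylor coefficients $\psi_m$ at $0$ are nonnegative, and $\psi_1=1/2$.

For large $\operatorname{Re}s$, $\psi(X_0)$ is the Laplace transform of $k=\sum_{m\ge1}\psi_mx_0^{*m}$. Since $|\psi(X_0)|<1$ in the right half-plane, convolution with $k$ has $L^2$ gain at most $1$. On $[0,D]$ we have $x_0=1$, and so $k\ge1/2$. Applying the convolution to the indicator function of $[0,D]$ gives $\int_0^D(t/2)^2dt\le D$. Thus $D\le2\sqrt3$, a contradiction. ◁

The second result is an adversary argument in the spirit of Xue and Guo [17].

**Proposition 3.2:** *Let $LD>2\ln3$ and $x(0)\ne0$. For every deterministic causal controller, linear or not, that produces locally integrable inputs, there is a piecewise constant function $s(t)\in\{-1,1\}$ for which the solution of $\dot x=s(t)L|x|+u(t-\tau)$ is unbounded.*

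**Proof:** Let $I_k=[kD/2,(k+1)D/2]$, and suppose that $s$ has been chosen before $I_k$. The input reaching the plant on $I_k\cup I_{k+1}$ is then determined. Let $x^\pm$ be the continuations with $s=\pm1$ on both intervals. Their difference $z=x^+-x^-$ satisfies

$$\dot z=L(|x^+|+|x^-|)\ge Lz .$$

At the end of $I_k$ it equals $m_k:=L\int_{I_k}(|x^+|+|x^-|)$. Therefore

$$L\int_{I_{k+1}}(|x^+|+|x^-|)\ge(e^{LD/2}-1)m_k .$$

Choose on $I_k$ the sign whose continuation contributes at least half of this integral. On $I_{k+1}$, that continuation is one of the two considered at the next step. Hence $m_{k+1}\ge\frac12(e^{LD/2}-1)m_k$. Since $m_0>0$, we get $m_k\to\infty$.

On $I_k$ the actual solution $x$ is one of $x^\pm$, so $\dot z\le L(2|x|+z)$. This gives $m_k\le C\max_{I_k}|x|$, and $x$ is unbounded. ◁

## 4. Illustrative Example

The role of calibration can be seen in the planar system

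$$\dot x_1=f_1(x_1)+x_2,\qquad \dot x_2=f_2(x_1,x_2)+u(t-\tau).$$

A narrow pulse of area $a$ is approximately a jump by $(0,a)'$. By (2.3), two narrow pulses of areas $Va$ and $-Va$, separated by time $s/V$, approximate a jump by $sw(a)$, where

$$w(a)=\big(a,\ f_2(0,Va)/V\big)'.$$

*1st Case (the example of [1]):* Here $f_1(x)=\operatorname{sgn}(x)x^2/\sqrt{1+x^2}$ and $f_2=0$. Then $w(-a)=-w(a)$, so kits of any accuracy are available without experiments. Four rounds suffice: one reads the leads, two make predictions, and one applies the feedback. By Lemma 2.4 and scaling, any prescribed contraction factor is achieved in time $4(r+\tau+2)$, with no knowledge of $f_1$ beyond its Lipschitz bound. Thus a nonlinear predictor can be necessary for this example only within a restricted family of controllers.

*2nd Case ($f_2=|x_2|$):* Now $w(a)+w(-a)=(0,2|a|)'$, however large $V$ is. Reversing the sign of the pulses does not undo the jump, and a fast dither would accumulate this defect. A linear controller cannot compute $|a|$ from $a$. It can, however, execute both jumps, measure the resulting motion, and subtract a pulse proportional to that measurement. Lemma 2.5 iterates corrections of this kind.

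## 5. Concluding Remarks

For time-invariant, globally Lipschitz strict-feedback plants with known constant delays and fast enough sampling, delay compensation requires neither a nonlinear controller nor knowledge of the nonlinearities beyond a Lipschitz bound. Periodic gains let the controller obtain its predictions from the plant. Two questions remain open here: how fast the best constant $M$ in (2.4) must grow with $L(r+\tau)$ for linear controllers, and whether one linear output feedback can cover all of $\mathcal F_L$ when only an upper bound on the delays is known.

## Appendix

**Proof of Proposition 2.1:** For $h\in(0,1]$ set $\chi_i(s)=h^{i-1}x_i(hs)$ and $v(s)=h^nu(hs)$. Then $h^{n-1}|x|\le|\chi|\le|x|$. The triangular structure gives $|h^if_i(x)|\le hL|\chi|$, so

$$\frac{d\chi}{ds}=A\chi+bv+f^h(\chi),\qquad|f^h(\chi)|\le h\Lambda|\chi|.\tag{A.1}$$

Suppose first that $f^h=0$, and take $v=0$ on $[0,n)$. There $\chi_1$ is a polynomial of degree less than $n$, and the samples $\chi_1(0),\dots,\chi_1(n-1)$ are an invertible linear function of $\chi(0)$. By controllability of the chain of integrators, a step input on $[n,2n)$, linear in these samples, gives $\chi(2n)=0$. Call this rule a *stage*. It does not depend on $h$.

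Now apply a stage to (A.1). By Gronwall's lemma, the samples change by $O(h)|\chi(0)|$, and $|\chi(2n)|\le Ch|\chi(0)|$. Fixing a small $h$ in the first estimate proves (a).

For (b), take $h\le1/(2n^2)$ and apply $n$ consecutive stages, indexed by $k$, followed by zero input. Then

$$|x(1)|\le e^\Lambda h^{1-n}(Ch)^n|x(0)|=e^\Lambda C^nh\,|x(0)|,$$

and it suffices to take $h$ small. The samples of each stage precede the inputs of that stage and of all later stages, which gives the last assertion. ◁

**Proof of Lemma 2.3:** *Step 1: Smoothing.* Let $W$ be the $n\times n^2$ matrix whose columns are the vectors of the frame. The set of frames is compact, and every frame contains a triangular basis of $\mathbb R^n$. Hence the eigenvalues of $Q=WW'$ lie in a fixed compact subset of $(0,\infty)$.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^{n^2}$. For $\rho>0$ define

$$F_\rho(x)=\mathbb E\,F(x+\rho W\gamma)=\int F(q)\,\phi(x-q)\,dq,$$

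where $\phi$ is the Gaussian density with covariance $\rho^2Q$. On $\mathbb R^n$ the field $F_\rho$ is $\Lambda$-Lipschitz, and $|F_\rho-F|\le C\rho$. Since

$$|\phi(x+\mathrm iy)|=\phi(x)\exp\big(y'Q^{-1}y/(2\rho^2)\big),$$

the integral extends $F_\rho$ to an entire function. For fixed $\rho$, this extension is bounded on bounded subsets of $\mathbb C^n$, uniformly in $f$ and in the frame.

Let $Z(t,\lambda)$ solve

$$\partial_tZ=\lambda\big(F_\rho(Z)+bv(t)\big),\qquad Z(0,\lambda)=\zeta,$$

and put $Y(\lambda)=(Z_1(H_p,\lambda))_{p=1}^n$. By Gronwall's lemma, we can fix $\rho$ so that $Y(1)$ is within $\varepsilon/3$ of the vector in (ii).

*Step 2: Linear extrapolation.* For $\lambda^*\in[0,1]$ and $t\in[0,H]$, the points $Z(t,\lambda^*)$ lie in a fixed real ball. On the complex $1$-neighborhood of this ball, $F_\rho+bv(t)$ is bounded by a constant $C$ and, by Cauchy's estimates, is $C$-Lipschitz. For complex $\lambda$ with $|\lambda-\lambda^*|\le1$, Gronwall's lemma gives

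$$|Z(t,\lambda)-Z(t,\lambda^*)|\le CHe^{2CH}|\lambda-\lambda^*|$$

as long as the left side is at most $1$. Hence there is $\nu>0$ such that $Y$ is holomorphic and bounded on $\{\operatorname{dist}(\lambda,[0,1])<2\nu\}$. Both $\nu$ and the bound are independent of $f$, $\zeta$, $\alpha$ and the frame. Let $Y_k=Y^{(k)}(0)/k!$, which is real.

Let $\Gamma=\{\operatorname{dist}(\lambda,[0,1])=\nu\}$. Runge's theorem states that a function holomorphic near a compact set is a uniform limit, on that set, of rational functions with poles in any prescribed set that meets every component of the complement in the Riemann sphere. Taking the poles $0$ and $\infty$, we can approximate $1/(\lambda-1)$ uniformly on $\Gamma$ by Laurent polynomials. Substitute a sufficiently accurate one into

$$Y(1)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{Y(\lambda)}{\lambda-1}\,d\lambda$$

and take real parts. This gives $J\ge1$ and real numbers $c_0,\dots,c_J$, *independent of $f,\zeta,\alpha$ and the frame*, such that

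$$\Big|Y(1)-\sum_{k=0}^Jc_kY_k\Big|\le\frac\varepsilon3.\tag{A.2}$$

*Step 3: Measuring the Taylor coefficients.* Suppose for the moment that the plant is $\dot x=F_\rho(x)+bu$. For small $\lambda_J>0$, define $\lambda_{k-1}=\lambda_k^{J+1}$ for $k=J,\dots,2$, and put $\lambda_0=0$.

The initial sample gives $\hat Y_0=Y_0=(\zeta_1,\dots,\zeta_1)$. Perform runs $k=1,\dots,J$ one after another. Measured from its own start, run $k$ lasts $\lambda_kH$, uses the input $v(t/\lambda_k)$, and samples $x_1$ at the times $\lambda_kH_p$. Call the vector of these samples $\Upsilon_k$.

If run $k$ started from $\zeta$, we would have $\Upsilon_k=Y(\lambda_k)$. The state moves by $O(\lambda_i)$ during run $i$, so run $k$ starts within $O(\lambda_{k-1})$ of $\zeta$. Consequently

$$\Upsilon_k=\sum_{i=0}^kY_i\lambda_k^i+O(\lambda_k^{k+1})+O(\lambda_{k-1}).$$

Define readings recursively by

$$\hat Y_k=\lambda_k^{-k}\Big(\Upsilon_k-\sum_{i<k}\hat Y_i\lambda_k^i\Big).$$

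If $\hat Y_i-Y_i=O(\lambda_i)$ for $i<k$, then

$$\hat Y_k-Y_k=O(\lambda_k)+O(\lambda_{k-1}\lambda_k^{-k})=O(\lambda_k).$$

By induction and (A.2), the reading $\sum_k c_k\hat Y_k$ satisfies (ii) with error $2\varepsilon/3+O(\lambda_J)$.

The runs take total time $O(\lambda_J)$ and end within $O(\lambda_J)$ of $\zeta$. If they are followed by the motion of (1.4) with zero input, then (i) holds with error $O(\lambda_J)$. Fix $\lambda_J$ so that both $O(\lambda_J)$ errors are below $\varepsilon/6$ and the total time is below $1/2$.

*Step 4: Realizing the smoothed plant.* The experiment of Step 3 is now fixed. It consists of finitely many intervals with constant bounded input, with samples taken only at their endpoints.

Given $\beta>0$, choose points $\gamma^1,\dots,\gamma^q$ whose empirical distribution is within $\beta$ of the law of $\gamma$ in the $1$-Wasserstein distance. Since $F$ is Lipschitz,

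$$\frac1q\sum_{i=1}^qF(x+\rho W\gamma^i)=F_\rho(x)+O(\beta)\qquad\text{uniformly in }x\in\mathbb R^n.$$

Divide the intervals into pieces of lengths $\Delta\le\beta$. On each piece, for $i=1,\dots,q$, make an ideal jump by $\rho W\gamma^i$, follow (1.4) with the prescribed input for time $\Delta/q$, and jump back. The piece takes a state $x$ in a bounded set to

$$x+\Delta\big(F_\rho(x)+bu\big)+O(\beta\Delta)+O(\Delta^2).$$

These constants are independent of $q$, because the mean of the $|\gamma^i|$ is bounded. The smoothed plant has the same expansion. By the discrete Gronwall inequality, all samples and the final state differ from those of Step 3 by $O(\beta)$.

A jump by $\pm\rho W\gamma^i$ is a succession of jumps by the vectors $\pm\rho\gamma^i_{pj}w^{pj}$. Let $S$ be the set of all numbers $\pm\rho\gamma^i_{pj}$, and replace the ideal jumps by the pulses of the kit. For fixed $\beta$, rule (R) shows that this adds errors $O(\delta)$. Choose first $\beta$ and then $\delta$ so small that (i) and (ii) hold and the experiment fits into the window. ◁

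**Proof of Lemma 2.4:** Let $X$ be the solution with zero input from the initial state. Consider the ideal motion that follows $X$ until time $n\ell$, then uses the feedback of Proposition 2.1(b) for one unit of time, and then uses zero input. Choose that feedback so that the ideal state at time $(n+1)\ell$ has norm at most $\varepsilon/2$. Let $\alpha_k=(\alpha_{kp})_p$ be the samples of stage $k$ in this motion. They are uniformly bounded.

By the last assertion of Proposition 2.1(b), $\alpha_k$ can be described without feedback. Start from $X((k-1)\ell)$ at time $(k-1)\ell$, apply zero input until $n\ell$, and then apply

$$\sum_{m<k}\sum_p\alpha_{mp}\pi_{mp}(t-n\ell).$$

Then $\alpha_k$ is the vector of values of $x_1$ at the times $n\ell+s_{kp}$.

In round $k=1,\dots,n$, apply Lemma 2.3 to this prediction problem, with tolerance $\varepsilon_*$ and with the earlier estimates $\hat\alpha_m$ in place of $\alpha_m$. Call the result $\hat\alpha_k$. In that lemma take a radius exceeding by $1$ the bounds on $X$ and on $(\alpha_1,\dots,\alpha_n)$. Put

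$$E_k=|x(k\ell)-X(k\ell)|+\sum_{m\le k}|\hat\alpha_m-\alpha_m|,\qquad E_0=0 .$$

As long as $E_{k-1}\le1$, Lemma 2.3 and the Fact give $E_k\le C(E_{k-1}+\varepsilon_*)$, with $C$ independent of $\varepsilon_*$. Thus $E_n=O(\varepsilon_*)$ for small $\varepsilon_*$.

In the last round apply $\sum_{k,p}\hat\alpha_{kp}\pi_{kp}(t-n\ell)$. By the Fact, the final state has norm at most $\varepsilon/2+O(\varepsilon_*)$, which is at most $\varepsilon$ for small $\varepsilon_*$. Take for $S$ the union of the $n$ sets, and for $\delta$ the least of the $n$ tolerances, supplied by Lemma 2.3. ◁

**Proof of Lemma 2.5:** *Step 1: Probes and the constants $\theta,R_0$.* Define $B_0=1$, $B_i=B_{i-1}+\Lambda^n(B_{i-1}+1)$ and $B=B_n$. We will choose $0=\epsilon_0<\epsilon_1\le\dots\le\epsilon_n=1/(2n)$ and $h_1,\dots,h_n\in(0,1/2]$.

Let $U\in\mathbb R^n$ satisfy

$$|U|\le B,\qquad |U_1|,\dots,|U_{i-1}|\le\epsilon_{i-1}.\tag{A.3}$$

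A *probe of $U_i$ at level $g$* is the following round, started with $|x|\le\theta g$. Apply a $\min(\theta g,1/2)$-jump by $gU$, and then zero input. Sample $x_1$ at time $h_i$ after the pulse, and multiply the sample by $(i-1)!/(gh_i^{i-1})$. Call this reading $\hat U_i$.

By (2.2), the state after the pulse is within $(1+e^\Lambda)\theta g$ of $gU$. It is therefore within $Cg(\epsilon_{i-1}+\theta)$ of $g(0,\dots,0,U_i,\dots,U_n)'$. For the unforced solution from the latter point, use (A.1) with $h=h_i$. Here $|\chi(0)|\le gBh_i^{i-1}$, so

$$\chi_1(1)=\sum_{k=1}^n\frac{\chi_k(0)}{(k-1)!}+O(h_i|\chi(0)|)=\frac{gh_i^{i-1}U_i}{(i-1)!}+O(gh_i^i).$$

By the Fact,

$$|\hat U_i-U_i|\le C\big(h_i+(\epsilon_{i-1}+\theta)h_i^{1-i}\big),$$

where $C$ depends only on $n$ and $L$. Choose $h_n,\epsilon_{n-1},h_{n-1},\dots,\epsilon_1,h_1,\theta$, in this order, so that

$$|\hat U_i-U_i|\le\epsilon_i,\qquad i=1,\dots,n.\tag{A.4}$$

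The round ends with $|x|\le R_0g$, where $R_0=e^{\Lambda\ell}(B+1+e^\Lambda)$.

A probe can be made to end at any prescribed level $g_1\in\mathcal G$, that is, with $|x|\le\theta g_1$. In regime (A), take $g=\theta g_1/R_0$. In regime (B), take $g=1$ and append the subroutine. The rest of the proof is the same in both regimes.

Denote the assertion of the lemma for the index $j$ by $\mathrm C_j$, and its restriction to sets $S\subset[0,\infty)$ by $\mathrm C_j^+$. We argue by downward induction on $j$.

*Step 2: $\mathrm C_n$ holds.* The pulse $u=sa/h$ on $[0,h]$ steers $0$ to $sab+O(h)$, and $ab$ is an $n$-direction with lead $a$. Take $h$ small. No rounds are needed, and $g_0=g_1$.

*Step 3: $\mathrm C_{j+1}$ implies $\mathrm C_j^+$.* Let $v$ be any $(j+1)$-direction with lead $a$, and let $w=F(Vv)/V$. For $i\le j$ we have $f_i(Vv)=0$, so $w_i=v_{i+1}$. Also $|w|\le\Lambda|v|$. Thus $w$ is a $j$-direction with lead $a$.

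Starting from $0$, make an ideal jump by $Vv$, apply zero input for time $s/V$, and make an ideal jump by $-Vv$. Between the jumps, $e=x-Vv$ satisfies $e(0)=0$ and $|\dot e-Vw|\le\Lambda|e|$. The final state is therefore $sw+O(1/V)$, uniformly in $v$ and in $s\in S$.

Fix $V$ so that this error and all the times $s/V$ are at most $\delta/2$. By (R), for sufficiently small $\delta_*$, a $(\{-V,V\},\delta_*)$-kit for $v$ turns the sequence into a $\delta$-jump by $sw$. Such a kit, for some $v$, is supplied by $\mathrm C_{j+1}$.

*Step 4: $\mathrm C_j^+,\dots,\mathrm C_n^+$ imply $\mathrm C_j$.* Put $\mu=\Lambda^n\bar a$, and choose $J\geq1$ so that $2^{-J}\mu|s|\le\delta/2$ for all $s\in S$.

Call $\mathrm C_j^+$ with lead $a$, obtaining a direction $w$, and set $U=w/\mu$. Then perform the following *sweep* $J$ times.

- For $i=j,\dots,n$: probe $U_i$, call $\mathrm C_i^+$ with lead $-\hat U_i$, and add the resulting $i$-direction to $U$.
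- Replace $U$ by $2U$.

The controller does not know $U$. However, $U$ is always a combination of the directions obtained so far, with positive coefficients fixed in advance. A jump by $gU$ is therefore executed by concatenating pulses from their kits.

Assume for now that these pulses are accurate enough for the probes. Suppose that a sweep starts with $|U|\le1$ and $U_1=\dots=U_{j-1}=0$, as the first one does. By (A.4), its step $i$ makes $|U_i|\le\epsilon_i$. That step leaves the preceding components unchanged and increases $|U|$ by at most $\Lambda^n(|U|+1)$. Hence (A.3) holds at every probe, and the leads $-\hat U_i$ are bounded by $B+1$. Before the doubling we have $|U|\le1/2$, so the next sweep starts under the same conditions.

After $J$ sweeps,

$$U=\frac{2^J}{\mu}(w+w^-),\qquad|U|\le1,$$

where $w^-$ is a fixed positive combination of the directions added in the sweeps. Thus $|w+w^-|\le2^{-J}\mu$. For $s\ge0$, use a $\delta$-jump by $sw$ from the first call. For $s<0$, use a concatenation that is a $(\delta/2)$-jump by $|s|w^-$, and hence a $\delta$-jump by $sw$. This is the required kit.

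It remains to choose the levels and accuracies without circularity. The finite list of calls and probes, the coefficients in $U$ and $w^-$, and the bounds on all directions are already fixed. Go through the list from its last item to its first. The last item must end at level $g_1$, and every other item must end at the initial level of its successor.

- For a probe, Step 1 determines its level from its final level. Rule (R) then determines how accurate the pulses concatenated in it must be.
- For a call, the levels of all later probes are known by this point. They determine, together with $S$ and $\delta$, the finite set of nonnegative multiples of its direction that will be used, and the accuracy required. Then $\mathrm C_i^+$ supplies the procedure and its initial level.

The initial level of the first call is $g_0$. ◁
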